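# Self-Adjusting Partition Trees with Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partition trees that rearrange themselves while answering range queries. An algorithm pays for the nodes it touches, and it is compared with the best *changing* partition tree chosen with knowledge of the whole query sequence. Our first result is a deterministic, linear-space online algorithm that is $O(\log n)$-competitive for every family of ranges on $n$ points. No randomized algorithm does better, even for halfplanes. The same factor was previously known for independent queries from a fixed distribution, against the best fixed tree. Our second result also accounts for the time spent at each node. For halfplanes, we give a near-linear-space data structure whose total running time, on every sequence of at least $n$ queries, is within a polylogarithmic factor of the offline optimum.

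## 1 Introduction

In range searching, we store a set $P$ of $n$ weighted points so that the total weight of $P\cap q$ can be computed quickly for any query range $q$. The standard solution in linear space is a partition tree, a hierarchy of subsets of $P$ with precomputed weights. A query descends through the subsets that it *stabs*, meaning those that have points both inside and outside it. The number of nodes reached is the *visiting number*. It is the query cost in the arithmetic model, where only operations on weights are counted [CW89].

Worst-case visiting numbers are polynomial in $n$ even for halfplanes, but a particular workload may admit a much better tree. Fotakis, Kalavas and Psarros [FKP25] showed how to find one. From $\tilde O(n)$ samples of a query distribution, they build a tree whose expected visiting number is within $O(\log n)$ of the best possible. They suggest that a system serving a long stream could collect queries first and switch to such a tree afterwards.

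A long stream, however, need not have any good fixed tree. Take a $\sqrt n\times\sqrt n$ grid, and ask many random halfplanes bounded by horizontal lines, followed by equally many bounded by vertical lines. Each phase has a tree with visiting number $O(\log n)$. Yet any two consecutive leaves of a fixed tree are separated by one of the $2(\sqrt n-1)$ lines between rows or columns, so its average visiting number is $\Omega(\sqrt n)$. This suggests letting the tree change as it is used.

### 1.1 Related work

The guarantee in [FKP25] rests on the connection, due to Chazelle and Welzl [CW89], between partition trees and spanning trees with few stabbed edges. Later work on learning partition trees [KP26, KPW26] also builds a fixed tree for a fixed distribution. Deferred data structuring [KMR88] and database cracking [IKM07] let the queries drive the construction of an index.

Our model follows that of self-adjusting binary search trees [AM78, ST85]. There, any balanced tree is $O(\log n)$-competitive, and a ratio of $O(\log\log n)$ is achievable [DHIP07]. Here the order of the leaves must also be learned, and a balanced tree can lose a factor of $\Omega(n)$.

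The closest online results concern spanning trees under changing edge costs. Buchbinder et al. [BCNS12] obtain a logarithmic ratio for the fractional problem, and Gupta, Talwar and Wieder [GTW14] obtain a randomized ratio of $O(\log^2 n)$ for the integral one. Keeping a balanced tree over an Euler tour of their solution gives ratio $O(\log^3 n)$ for our problem, with polynomial work per query.

We borrow several ideas. Our leaves are ordered as in radix sort and the positional Burrows–Wheeler transform [Dur14]. For the ordinary transform, Kempa and Kociumaka [KK20] bound the number of runs by $O(\log^2 n)$ times the Lempel–Ziv size. Sums of logarithms of distances [FT98, IÖ10] and sizes of tries [Kar16] have served as potentials for mergeable dictionaries, where the keys come with a fixed order. Our geometric structure uses the logarithmic method [BS80], hulls stored at tree nodes [OvL81], and the observation that hull edges survive the deletion of other points [HS92].

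### 1.2 Our results

**Question 1.1.** *How well can a partition tree that sees queries one at a time compete with one that knows them all in advance and may also change?*

Let $\mathrm{OPT}$ be the least total number of nodes touched by an offline algorithm, for searching and rearranging together. Our first result determines the competitive ratio up to a constant factor.

**Theorem 1.2** (Informal version of Theorems 3.4 and 3.5). *A deterministic online algorithm serves every query sequence at total cost $O((n+\mathrm{OPT})\log n)$, using $O(n)$ space. Every randomized online algorithm has competitive ratio $\Omega(\log n)$, even for halfplanes or for balls of fixed radius.*

The upper bound needs no distribution and no bound on the VC dimension. It even holds against changing *spanning* trees that pay only for stabbed and replaced edges. Against that benchmark there are two separate logarithmic losses: one for turning a spanning tree into a hierarchy, and one for learning the spanning tree online. We show that each is unavoidable, but that they need not multiply.

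The algorithm gives each point an $O(\log n)$-bit label and uses the trie of the labels as its tree. Each query adds a leading bit that records membership. To keep the labels short, the algorithm then removes the empty space between them at one carefully chosen scale. The main observation is that removing space at cost $O(K)$ halves the lengths of at least $K/3-1$ edges of *every* spanning tree, and lengthens none.

Like the visiting number, this cost treats the test of a node against a query as one operation. Implementing that test is harder when the subsets keep changing. Our second result does so for halfplanes.

**Theorem 1.3** (Informal version of Theorem 4.4). *Any sequence of halfplane queries can be answered online in total time $\tilde O(n+\mathrm{OPT})$, using $\tilde O(n)$ space.*

Here $\tilde O$ hides factors polylogarithmic in $n$. All our bounds are amortized. Section 2 defines the model, Section 3 determines the competitive ratio, and Section 4 treats halfplanes.

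## 2 Preliminaries

Logarithms are to base 2, and $n\ge2$. Weights belong to a commutative semigroup. We identify a range with the subset of $P$ that it contains.

A *partition tree* $T$ is a rooted tree whose leaves are the points of $P$ and whose internal nodes have at least two children. Write $P_v$ for the set of leaves below $v$. A range $q$ stabs $v$ if $P_v\cap q$ and $P_v\setminus q$ are both nonempty. As in [FKP25], $\zeta(T,q)$ counts the root and the children of stabbed nodes. For a spanning tree $\Phi$ of $P$, $\sigma(\Phi,q)$ counts the edges with exactly one endpoint in $q$.

**Definition 2.1.** A *self-adjusting partition tree* serves queries $q_1,\dots,q_m$, starting from a tree $T_0$ of its choice. At step $t$ it *opens* a set $U$ of internal nodes of $T_{t-1}$ that contains every stabbed node and is closed under taking parents. It forms $T_t$ by deleting $U$ and joining the remaining subtrees in any way. The root and the children of opened nodes are *touched*, and the cost of the step is their number.

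Opening only the stabbed nodes costs $\zeta(T_{t-1},q_t)$. In general, the number of semigroup operations needed to answer the query and update the stored weights is at most proportional to the cost.

Let $\mathrm{OPT}$ be the minimum total cost for the sequence. An online algorithm is *$c$-competitive* if its expected cost on every sequence is at most $c\cdot\mathrm{OPT}$ plus a function of $n$. We also use the benchmark

$$
W=\min_{\Phi_1,\dots,\Phi_m}\left(\sum_{t=1}^m\sigma(\Phi_t,q_t)+\sum_{t=2}^m|\Phi_t\setminus\Phi_{t-1}|\right),
$$

where the $\Phi_t$ are spanning trees of $P$, viewed as edge sets.

Our own trees are binary and ordered. To *restrict* such a tree to a nonempty subset of $P$, discard the other points, delete empty nodes, and suppress nodes with one child. To *split* it by a range $q$ that stabs $P$, create a new root whose left and right subtrees are the restrictions to $P\setminus q$ and $P\cap q$. Unstabbed subtrees move intact, and each stabbed node is replaced by at most two copies. A split therefore takes constant work per stabbed node.

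## 3 Optimal Competitive Ratio

We first compare the two benchmarks. The following lemma extends an argument of [CW89] to changing trees. Its proof is in Appendix A.

**Lemma 3.1.** *For every sequence of $m$ queries, $m+W\le2\,\mathrm{OPT}$.*

### 3.1 The algorithm

Let $H=2\lceil\log n\rceil+8$. Between queries, the points have distinct integer labels $x(p)\in[0,2^H)$. Initially these are $0,\dots,n-1$.

A *$j$-cell* is an interval $[u2^j,(u+1)2^j)$, where $u\ge0$ is an integer called its *index*. A cell is *occupied* if it contains a label. Let $N_j$ be the number of occupied $j$-cells. The distinct point sets of occupied cells form a binary partition tree, the compressed trie of the labels. This is the tree we maintain.

> **Algorithm 1: Serve a query $q$**
>
> 1. Answer $q$ using the current tree. If $q$ does not stab $P$, stop.
> 2. **Split.** Add $2^H$ to the label of every point in $q$.
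> 3. Choose $i\in\{0,\dots,H\}$ maximizing $N_i2^{i/2}$. Set $K=N_i$ and $\ell=i-10$.
> 4. **Compact.** Let $u_1<\dots<u_k$ be the indices of the occupied $\ell$-cells. For each $a$, translate the cell of index $u_a$, with its labels, to index $a-1$.

Step 2 splits the tree in the sense of Section 2. The labels are stored implicitly, so Steps 2 and 4 do not process the points one by one.

To account for stabbed nodes, we use

$$
S=\sum_{j\ge0}(N_j-1).
$$

Between queries, $0\le S\le Hn$.

**Lemma 3.2.** *Suppose that $q$ stabs $s\ge1$ nodes. Then:*

1. *Step 3 gives $\ell\ge0$, and Step 4 leaves all labels below $2^H$.*
2. *Serving $q$ costs at most $1+2s+64K$.*
3. *The net increase in $S$ is at least $s-78K$.*

*Proof.* After the split, $N_H=2$. Hence $n2^{i/2}\ge K2^{i/2}\ge2^{H/2+1}\ge32n$, so $i\ge10$. The choice of $i$ also gives

$$
N_j\le K2^{(i-j)/2}\qquad(0\le j\le H). \tag{1}
$$

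In particular, $k=N_\ell\le32K$. Since all labels are below $2^{H+1}$, we have $K2^i\le2^{H+1}$. After compaction the labels are below $k2^\ell\le K2^i/32<2^H$. This proves the first item.

Translation by a multiple of $2^\ell$ preserves the subtree of an $\ell$-cell. Thus compaction replaces only the $k-1$ nodes above these $k$ subtrees. To perform the split and the compaction as one step of Definition 2.1, open the stabbed nodes and any other original nodes that compaction replaces. This set is closed under taking parents and has at most $s+32K$ nodes. Each has two children, which proves the second item.

For $j\le H$, the split increases $N_j$ by the number of $j$-cells whose point sets are stabbed. Every stabbed node corresponds to at least one such cell, so $S$ increases by at least $s$. Compaction preserves $N_j$ for $j\le\ell$ and for $j>H$. By (1), it decreases $S$ by at most

$$
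\sum_{j=\ell+1}^{H}N_j\le\frac{2^{9/2}}{1-2^{-1/2}}K<78K. \qquad\blacksquare
$$

### 3.2 Paying for compaction

It remains to bound the sum of the values $K$. Define the *length* of an edge $\{p,p'\}$ as $|x(p)-x(p')|$. The next proof uses the interval-covering argument behind the one-dimensional maximal inequality.

**Lemma 3.3.** *Let $\Phi$ be any spanning tree of $P$. Compaction lengthens no edge of $\Phi$, and it shortens at least $K/3-1$ edges by a factor of at least two.*

*Proof.* Number the occupied $\ell$-cells $1,\dots,k$ from left to right. An edge within one cell keeps its length. An edge between cells $a<b$ is shortened by $\big((u_b-u_a)-(b-a)\big)2^\ell\ge0$.

Call an edge between cells $a<b$ *sparse* if $u_b-u_a\ge5(b-a)$, and *dense* otherwise. With $d=b-a$, a sparse edge has length at least $(5d-1)2^\ell$ before compaction and at most $(d+1)2^\ell$ afterwards. Since $5d-1\ge2(d+1)$, its length is at least halved. We show that there are many sparse edges.

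For $1\le c<k$, let *gap $c$* be the gap between cells $c$ and $c+1$, with width $u_{c+1}-u_c$. An edge between cells $a<b$ spans gaps $a,\dots,b-1$. Call a gap *covered* if a dense edge spans it.

Choose an inclusion-minimal family of dense edges that spans all covered gaps. No gap is spanned by three of them, because among three intervals with a common point, one lies in the union of the other two. The total width of the covered gaps is therefore at most

$$
\sum(u_b-u_a)\le5\sum(b-a)\le10k,
$$

where the sums run over this family.

The uncovered gaps divide the occupied $\ell$-cells into $G$ consecutive groups. A group whose first and last cells have indices $u$ and $u'$ meets at most $(u'-u)/2^{10}+2$ of the $i$-cells. All gaps within a group are covered, and every occupied $i$-cell meets a group. Using $k\le32K$, we get

$$
K\le2G+\frac{10k}{2^{10}}\le2G+\frac5{16}K.
$$

Thus $G\ge K/3$. Since $\Phi$ is connected, at least $G-1$ of its edges join different groups. Each spans an uncovered gap and so is sparse. $\blacksquare$

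A *node test* determines whether $P_v$ is inside $q$, outside $q$, or stabbed by $q$.

**Theorem 3.4.** *On every sequence of $m$ ranges, Algorithm 1 has total cost*

$$
O\big(m+(n+W)\log n\big)\subseteq O\big((n+\mathrm{OPT})\log n\big).
$$

*The same bound holds for its number of node tests and its remaining running time. It uses $O(n)$ words of space, in addition to one weight per node.*

*Proof.* Fix spanning trees $\Phi_1,\dots,\Phi_m$ attaining $W$. During step $t$, use the potential

$$
\Lambda=\sum_{\{p,p'\}\in\Phi_t}\log|x(p)-x(p')|.
$$

Every term lies in $[0,H+1]$ at all times. Passing from $\Phi_{t-1}$ to $\Phi_t$ increases $\Lambda$ by at most $H+1$ per new edge. A split preserves the length of every unstabbed edge, so it increases $\Lambda$ by at most $(H+1)\sigma(\Phi_t,q_t)$. By Lemma 3.3, compaction decreases $\Lambda$ by at least $K_t/3-1$.

Summing over the queries that stab $P$ gives

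$$
\sum_t(K_t/3-1)\le(H+1)(n+W).
$$

Each such query stabs an edge of $\Phi_t$, so there are at most $W$ of them. Hence $\sum_tK_t\le3(H+2)(n+W)$. If $s_t$ is the number of stabbed nodes at step $t$, the third item of Lemma 3.2 gives

$$
\sum_t s_t\le Hn+78\sum_tK_t=O\big((n+W)\log n\big). \tag{2}
$$

The cost bound now follows from the second item of Lemma 3.2 and from Lemma 3.1.

For the implementation, each trie edge stores the $O(\log n)$ label bits that it represents. Each node stores its *level*, the least $j$ for which its points lie in one $j$-cell. We also count the internal nodes of each level. Since $N_j-1$ is the number of nodes of level greater than $j$, Step 3 takes $O(\log n)$ time. It is executed at most $W$ times.

Searching and splitting take $O(1+s_t)$ time and node tests, with bit strings concatenated when a node is suppressed. Compaction attaches the $k$ unchanged subtrees to the trie of $0,\dots,k-1$, in $O(k)$ time. $\blacksquare$

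For example, suppose the stream consists of $r$ phases, and phase $j$ has $m_j$ queries drawn from a distribution $\mathcal D_j$. An offline algorithm can rebuild its tree between phases at cost $O(n)$. The expected cost of Algorithm 1 is therefore

$$
O(\log n)\cdot\Big(rn+\sum_{j=1}^r m_j\min_T\mathbb E_{q\sim\mathcal D_j}[\zeta(T,q)]\Big),
$$

although it knows neither the distributions nor the times at which they change.

### 3.3 Lower bounds

Every singleton is a range for halfplanes on points in convex position. The same holds for balls of fixed radius on sufficiently separated points.

**Theorem 3.5.** *If every singleton of $P$ is a range, then every randomized online algorithm has competitive ratio at least $\log(n!)/(7n)=\Omega(\log n)$.*

*Proof.* In each round, query all singletons in a fresh uniformly random order $p_1,\dots,p_n$.

An offline algorithm begins the round with the tree that separates $p_1$ at the root, $p_2$ at the next node, and so on. After the first query, it keeps the queried points under one child of the root and the rest under the other. Each further query opens at most two nodes and moves one point across, at cost at most 5. At the last query it opens the whole tree, at cost $2n-1$, and prepares the next round. A round costs at most $7n$.

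Now let $T$ be any partition tree. A random walk from the root to a leaf, choosing children uniformly, reaches $p$ with probability $\prod_v1/\deg(v)$. The product runs over the proper ancestors of $p$, and $\deg(v)$ is the number of children. Since $\zeta(T,\{p\})=1+\sum_v\deg(v)$, it follows that

$$
\sum_{p\in P}2^{-\zeta(T,\{p\})}\le1.
$$

By convexity, the average visiting number of any $j$ singletons is at least $\log j$. When $j$ queries remain in a round, the next one is uniform among them, given the past. Thus an online algorithm pays at least $\log(n!)$ per round in expectation. Taking arbitrarily many rounds eliminates the additive term. $\blacksquare$

This bound uses the freedom to permute the opened part at linear cost, as the arithmetic model allows. We do not claim it for a model that charges for individual rotations.

In the sequence above, any fixed spanning path has at most two stabbed edges per query. So the factor $\log n$ on the stabbing term of $W$ is necessary. The next proposition, proved in Appendix B, shows that the factor on the replacement term is also necessary, even if no hierarchy has to be built.

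**Proposition 3.6.** *Let $n$ be a power of 4. For every $r$, there is a random sequence of $\frac r2\log n$ subsets of $P$ with the following properties. An offline sequence of spanning paths has at most $2r\sqrt n$ stabbed edges and $rn$ replacements in total. Any spanning trees chosen online, each before its query is revealed, have $\Omega(rn\log n)$ stabbed edges in expectation.*

## 4 Self-Adjusting Trees for Halfplanes

Let $P\subset\mathbb R^2$ have no three collinear points, and let the queries be halfplanes. We work on the real RAM with unit-cost semigroup operations.

A node test is a binary search on the convex hull of $P_v$. The difficulty is to maintain these hulls, since the hulls of two siblings may cross many times. We use a second tree, which has the same leaf order as the trie of Section 3 but is rebuilt on a fixed schedule. The trie now appears only in the analysis.

### 4.1 Ranked trees

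Let $L=\lceil\log n\rceil$.

**Definition 4.1.** A *ranked tree* is an ordered binary partition tree whose internal nodes have integer ranks, nondecreasing from the root downwards. Leaves have rank $\infty$. A *$j$-block* is a maximal subtree whose root has rank greater than $j$. The *blocks of an internal node* of rank $j$ are the $j$-blocks below it.

We identify a block with its point set. We start with a balanced tree whose internal nodes all have rank $L$.

> **Algorithm 2: Serve the halfplane $q_t$**
>
> 1. Answer $q_t$ using the current tree.
> 2. If $q_t$ stabs $P$, split the tree. Copies keep their ranks, and the new root gets rank $-1$.
> 3. Let $j\le L$ be the largest integer such that $2^j$ divides $t$.
> 4. **Rebuild.** Delete all nodes of rank at most $j$. Join the $j$-blocks, in their current order, by a balanced tree of nodes of rank $j$.

**Lemma 4.2.** *Algorithm 2 has the following properties.*

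1. *A root-to-leaf path has at most $L$ internal nodes of each rank.*
2. *The blocks of any node have pairwise disjoint convex hulls.*
3. *The total number $Z$ of stabbed nodes and of nodes built in Step 4 or at initialization is $O(m+(n+W)\log^3n)$.*

*Proof.* A rebuild produces a top part of height at most $L$, and restriction only removes nodes from paths. The root of rank $-1$ is removed in the same step. This proves the first item.

Initially, all blocks are single points. For $j\ge0$, a split replaces each $j$-block by its nonempty restrictions, which preserves disjointness of hulls. The two blocks of the new root are separated by the query. Now consider two $j$-blocks just before a rebuild. Their lowest common ancestor has rank at most $j$, and they lie in different blocks of that ancestor. Their hulls are therefore disjoint, which proves the second item.

Let $\rho_t$ count the pairs of consecutive leaves separated by $q_t$. Neither compaction nor rebuilding changes the leaf order. Hence Algorithms 1 and 2, started with the same order, always have the same order. In a binary tree, distinct consecutive pairs have distinct lowest common ancestors. So $\rho_t\le s_t$, and (2) gives

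$$
R:=\sum_t\rho_t=O\big((n+W)\log n\big).
$$

Every stabbed node of the ranked tree is an ancestor of a separated consecutive pair. The height is $O(L^2)$, so there are $O(L^2R)$ stabbed nodes in total.

Consider a rebuild of rank $j<L$ at time $t$. At time $t-2^j$ there was a rebuild of higher rank, or the initialization, which left a single $j$-block. Intermediate rebuilds do not change the $j$-blocks. The split at time $t'$ adds one for each stabbed $j$-block, and hence at most $\rho_{t'}$. The rebuild therefore creates at most $\sum_{t-2^j<t'\le t}\rho_{t'}$ nodes.

For fixed $j$ these time intervals are disjoint, so ranks below $L$ contribute at most $LR$ nodes. Initialization and rebuilds of rank $L$ contribute at most $n(1+m/2^L)\le n+m$. $\blacksquare$

### 4.2 Computing a convex hull

Each node stores the counterclockwise list of its hull edges in a persistent balanced search tree. Finding an extreme point, copying a sublist, and concatenating lists each take $O(\log n)$ time. The hull of two points is regarded as having two directed edges.

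The outer common tangents of two disjoint convex polygons with at most $n$ vertices can be found in $O(\log n)$ time when the polygons are stored in arrays [KS95]. With our lists, this takes $O(\log^2n)$ time.

A *bridge* of $v$ is an edge of $\operatorname{conv}(P_v)$ whose endpoints lie in different blocks of $v$. Since the blocks have disjoint hulls, no two of them appear along the boundary in the pattern $A,B,A,B$. A sequence on $k$ symbols that avoids this pattern and has no equal neighbors has length at most $2k-1$ (the Davenport–Schinzel bound of order two). Hence

$$
\text{a node with $k$ blocks has at most $2k$ bridges.} \tag{3}
$$

The *chain* of a hull from $a$ to $b$ is its counterclockwise boundary from $a$ to $b$.

**Lemma 4.3.** *Suppose the hulls of all proper descendants of $v$ are available. Given distinct vertices $a,b$ of $\operatorname{conv}(P_v)$, we can compute the chain from $a$ to $b$ in $O((1+\beta)\log^2n)$ time, where $\beta$ is the number of bridges on that chain.*

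*Proof.* We first make an observation. Let $Y\subseteq P_v$ contain $a$ and $b$, and let $u$ be the outer normal of an edge on the chain of $\operatorname{conv}(Y)$ from $a$ to $b$. Then every extreme point of $P_v$ in direction $u$ lies on the desired chain. To see this, choose directions in which $a$ and $b$ are the unique extreme points of $P_v$, and hence of $Y$. Rotating counterclockwise from the first direction to the second traces both chains, so the rotation passes through $u$.

Find the blocks $A\ni a$ and $B\ni b$ by walking up from the two leaves. There are two cases.

*Case $A\ne B$.* The hull of $A\cup B$ has exactly one counterclockwise edge $a'b'$ from $A$ to $B$, and it is a common tangent. Compute it, and use the hulls of the children of $v$ to find an extreme point $c$ of $P_v$ in the direction of its outer normal.

- If $c$ lies strictly beyond $a'b'$, then $c\notin A\cup B$, and $c$ is on the desired chain. Recurse on $(a,c)$ and $(c,b)$.
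- Otherwise, $a'b'$ is a bridge on the desired chain. Output it and recurse on $(a,a')$ and $(b',b)$, omitting a call if its endpoints coincide.

*Case $A=B$.* Find the point $z\in P_v\setminus A$ farthest to the right of the directed line $ab$. This takes at most $L$ searches, in the subtrees hanging off the path from $v$ to $A$.

- If $z$ is not strictly to the right of $ab$, the desired chain is that of $\operatorname{conv}(A)$. Copy it.
- Otherwise, consider the segment from the midpoint of $ab$ to $z$. Since $z\notin\operatorname{conv}(A)$, it leaves $\operatorname{conv}(A)$ through an edge of the chain from $a$ to $b$, and $z$ lies strictly beyond that edge. Find the edge by binary search, and find an extreme point $c$ of $P_v$ in the direction of its outer normal. Then $c\notin A$, and $c$ is on the desired chain. Recurse on $(a,c)$ and $(c,b)$.

Each call takes $O(\log^2n)$ time, excluding recursion. To count the calls, list the vertices discovered so far in their order along the chain. At most $\beta$ consecutive pairs in this list lie in different blocks. The number of such pairs never decreases, and it increases whenever we recurse at a new point $c$. Every other call that recurses outputs a new bridge. Thus at most $2\beta$ calls recurse, and there are at most $4\beta+1$ calls in total. $\blacksquare$

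### 4.3 Total running time

**Theorem 4.4.** *Let $P$ be a set of $n$ weighted points in the plane, no three collinear. A deterministic online data structure answers any $m$ halfplane queries in total time*

$$
O\big((n+m+W)\log^6n\big)\subseteq O\big((n+\mathrm{OPT})\log^6n\big),
$$

*including preprocessing, and uses $O(n\log^2n)$ space.*

*Proof.* Run Algorithm 2, computing the weights and hulls of new nodes from the bottom up.

For a node built at initialization or in a rebuild, and for the new root of a split, take the lexicographically first and last points and apply Lemma 4.3 to both chains between them.

For a copy of a stabbed node $v$, reuse part of the old hull. The old hull vertices on either side of the query form a chain whose edges remain hull edges on that side. Copy this chain and compute the rest by Lemma 4.3. If the inherited chain has only one vertex, compute the whole hull as above.

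We bound the number of bridges computed in these calls. Let $k(v)$ and $\beta(v)$ be the numbers of blocks and bridges of $v$, and give $v$ the potential

$$
\psi(v)=2k(v)-\beta(v),
$$

which is nonnegative by (3). The *charge* of an operation is the number of bridges it computes plus the increase in total potential.

A node computed from scratch contributes $2k(v)$ to the charge, and deleting a node cannot increase the potential. Each block belongs to at most $L$ nodes, namely the ancestors with the same rank as its parent. So initialization and rebuilds have charge $O(L)$ per new node. The new root of a split has charge 4.

Now let $v$ be stabbed, and suppose $h(v)$ of its blocks are stabbed. For each side $e\in\{0,1\}$ of the query, let $k_e$ count the blocks meeting that side. Let $\iota_e$ count the old bridges with both endpoints on that side. Exactly two hull edges join the two sides, so

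$$
k_0+k_1=k(v)+h(v),\qquad \iota_0+\iota_1\ge\beta(v)-2.
$$

If the copy on side $e$ survives, its computed bridges and its potential sum to $2k_e-\iota_e$. If it is suppressed, it contributes zero. This is also at most $2k_e-\iota_e$, because the argument for (3) applies to the restricted blocks. The charge at $v$ is therefore at most

$$
2(k_0+k_1)-(\iota_0+\iota_1)-\psi(v)\le2h(v)+2.
$$

The root of a stabbed block is a stabbed node, and the block belongs to at most $L$ nodes. So a split has charge $O(L)$ per stabbed node.

In total, $O(LZ)$ bridges are computed, in $O(Z)$ applications of Lemma 4.3. These take $O(Z\log^3n)$ time. Node tests and all other work take $O((m+Z)\log n)$ time. Lemmas 4.2 and 3.1 give the claimed bounds.

Finally, the list at $v$ has at most $|P_v|$ edges, and the tree has height $O(\log^2n)$. Reclaiming unused list nodes by reference counting keeps the space at $O(n\log^2n)$. $\blacksquare$

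Every planar point set has a spanning tree in which each halfplane stabs $O(\sqrt n)$ edges [CW89]. Thus the total time is always $\tilde O(n+m\sqrt n)$. The structure improves on this bound automatically whenever some changing spanning tree does.

## Appendix A: Proof of Lemma 3.1

Take an optimal sequence of trees $T_0,\dots,T_m$. Order the children of each node when it is created, and keep that order for as long as the node exists. Let $\Phi_t$ be the path through the leaves of $T_{t-1}$ from left to right.

Suppose step $t$ costs $c_t$ and leaves $k\le c_t$ intact subtrees after the opened nodes are deleted. None of these subtrees is stabbed. Hence $q_t$ can stab only the $k-1$ path edges between consecutive subtrees. All path edges within these subtrees survive the step, so $|\Phi_{t+1}\setminus\Phi_t|\le k-1$. The step contributes at most $1+2(k-1)\le2c_t$ to $m+W$. $\blacksquare$

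## Appendix B: Proof of Proposition 3.6

Write $n=4^h$. In each of $r$ independent rounds, choose a uniformly random bijection from $P$ to $\{0,1\}^{2h}$. For $j=1,\dots,h$, query the points whose $j$-th bit is 1.

The $j$-th query stabs $2^j-1$ edges of the path in lexicographic order. So this path has at most $2\sqrt n$ stabbed edges over the round, and changing paths between rounds replaces fewer than $n$ edges.

Now condition on all earlier queries. The points that agree on their first $j-1$ bits form classes, and the $j$-th query takes a uniformly random half of each class, independently. Two points in different classes are separated with probability $1/2$, and two points in the same class with probability greater than $1/2$. A spanning tree chosen before the query therefore has at least $(n-1)/2$ stabbed edges in expectation. Summing over the $rh$ queries proves the claim. $\blacksquare$
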